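\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\POT}{\mathbf{POT}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sparse and Stable Partial Optimal Transport\\ with Random Elastic Net Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic and elastic net regularizers are used in Partial Optimal Transport (POT) in the hope of obtaining plans that are both sparse and stable. We prove that one formulation achieves both, for arbitrary costs in $[0,1]$. It combines an elastic net, whose weights are drawn once at random, with an exterior quadratic penalty that is kept finite. With high probability the following holds simultaneously for all marginals that leave mass at least $\eps$ untransported on each side. The minimizer is exactly feasible and $\eps$-optimal, has $O(n\log n)$ nonzero entries, and is $O(\eps^{-1}\log n)$-Lipschitz in total variation. A new sparse rounding procedure extends the result to every transported mass, including balanced transport, with $O(n\log^2n)$ entries and Lipschitz constant $O(\eps^{-1}\log n+\log^2n)$. A single draw of the weights also serves all point clouds of a given dimension. In the worst case, no method, even a dense one, can improve the first Lipschitz constant by more than a factor of order $\sqrt{\log n}$. The minimizer is computed by accelerated gradient steps on sparse matrices and $O(\eps^{-1}\log n)$ scans of the cost matrix.
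\end{abstract}

\section{Introduction}

Optimal Transport (OT) finds the cheapest coupling of two distributions. Partial Optimal Transport (POT) \cite{chapel} moves only a prescribed amount of mass, which suits data with outliers or missing parts. In color transfer, registration and domain adaptation, the output of interest is the plan itself. It should be sparse, so that it can be stored and read as a correspondence. It should also be stable, so that a small change in a histogram does not rearrange the correspondence.

The two standard solutions do not meet both needs. The linear program has solutions with $O(n)$ nonzero entries. However, changing the marginals by $\delta$ at the ends of a long alternating path can force a change of order $n\delta$ in the plan. Entropic regularization \cite{cuturi} gives a smooth plan, but all $n^2$ entries are positive.

Quadratic regularization was proposed as a compromise \cite{blondel}. Nguyen et al.\ \cite{source} recently combined it with a weighted elastic net and an exterior penalty on the marginals. They solve the resulting problem by an accelerated method, PNAG-POT, and observe sparse plans in experiments. Their analysis covers the cost of the plan, but not its sparsity or stability. Sparsity can indeed fail: for a constant cost and uniform marginals, every permutation-invariant strictly convex regularizer selects the fully dense plan. Moreover, their last step, ROUND-POT \cite{roundpot}, adds a rank-one matrix, which may be dense.

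Existing theory treats the two properties separately. For continuous measures and quadratic cost, the quadratically regularized plan concentrates near the Brenier graph, at a rate that is now known sharply \cite{wieselxu,geometry}. For entropic transport, Lipschitz stability is known with constants exponential in the inverse regularization \cite{carlier,deligiannidis}. H\"older estimates with better constants hold for entropic and other divergences \cite{eckstein,bayraktar}, and \cite{stability} proves stability of quadratically regularized plans under regularity assumptions. For the related problem of integral approximate matching under edge deletions, Yoshida and Zhang \cite{yoshida} obtain sensitivity $\sqrt n\,(\eps^{-1}\log n)^{O(1/\eps)}$ with a randomized algorithm. We know of no earlier transport method whose plans, for all marginals, have near-linear support together with a Lipschitz constant polylogarithmic in $n$.

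We show that the ingredients of \cite{source} give such a method once their parameters are chosen differently. Random $\ell_1$ weights make every submatrix of the plan sparse. A finite penalty lets each row and column absorb part of a perturbation, and the sparsity of submatrices limits how far the rest can travel. Thus sparsity is the main tool in our proof of stability.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove that a penalized POT problem with random elastic net weights has a minimizer that is feasible without rounding, $\eps$-optimal, $O(n\log n)$-sparse and $O(\eps^{-1}\log n)$-Lipschitz (Theorem~\ref{thm:main}). The weights are drawn once. The guarantee then covers all marginals with slack $\eps$, including marginals chosen after seeing the weights. A version of it covers all point clouds in $[0,1]^d$.
\item We replace the rank-one correction of ROUND-POT by a sparse Lipschitz coupling. This removes the slack condition and covers balanced OT with exact marginals (Theorem~\ref{thm:all}).
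\item We compute the minimizer using $O(\eps^{-1}\log n)$ scans of the cost matrix, with all gradient iterations performed on sparse matrices (Theorem~\ref{thm:alg}).
\item We show that the dependence of the support on $d$ is necessary, and that no method has a worst-case Lipschitz constant of smaller order than $\eps^{-1}\sqrt{\log n}$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}

\subsection{Partial Optimal Transport and Transport Rules}

Throughout, $n\ge2$ and $1/n\le\eps\le1/2$. Logarithms are natural unless a base is shown, and implied constants are absolute. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are entrywise, and $t_+=\max\{t,0\}$.

Let $V$ be the disjoint union of the $n$ rows and the $n$ columns. An entry $e=(i,j)$ is viewed as an edge on $V$. We write $AX\in\RR^V$ for the row and column sums of $X$, and $b=(r,c)\in\RR_+^V$ for the two marginals.

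\textbf{Partial Optimal Transport (POT):} For a cost $C\in[0,1]^{n\times n}$ and data $z=(r,c,s)$,
\[
\POT(C,z)=\min_{X\in\Uc(z)}\inner CX,\qquad
\Uc(z)=\{X\in\RR_+^{n\times n}: AX\le b,\ \|X\|_1=s\}.
\]
We always normalize so that $\|r\|_1,\|c\|_1\le1$. The set of data with slack $t$ is
\[
\Dc_t=\{z:\ 0\le s\le\min\{\|r\|_1,\|c\|_1\}-t\},
\]
and $\|z-z'\|_1=\|b-b'\|_1+|s-s'|$. The set $\Dc_0$ contains all feasible data. Membership in $\Dc_\eps$ is a Slater condition on the total masses only, so individual masses may vanish.

\begin{definition}[Transport rule]
An \emph{$\eps$-accurate rule} assigns to each $(C,z)$ in its domain a plan $X\in\Uc(z)$ with $\inner CX\le\POT(C,z)+\eps$.
\end{definition}

\begin{definition}[Cost family]
Fix functions $\gamma_{ij}:[0,1]^d\times[0,1]^d\to[0,1]$ that are $1$-Lipschitz in each argument for $\|\cdot\|_\infty$. The associated \emph{cost family of dimension $d$} consists of all matrices $C_{ij}=\gamma_{ij}(x_i,x_j)$, where $x_v\in[0,1]^d$ for $v\in V$.
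\end{definition}

A family of dimension $0$ is one arbitrary cost matrix. The choice $\gamma_{ij}(x,y)=\|x-y\|_2^2/(2d)$ gives the squared Euclidean costs of all pairs of point clouds in the unit cube.

\subsection{The Weighted Elastic Net Regularizer}

Table~\ref{tab:par} lists the parameters. The $\xi_e$ are independent exponential variables of mean one, drawn independently of the data.

\begin{table}[H]
\centering
\caption{Parameters of the formulation}\label{tab:par}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\eta=\eps/10$ & regularization strength\\
$T=4\log n$, \ $\sigma=\eta/T$ & truncation level and scale of the weights\\
$W_e=(\eta-\sigma\xi_e)_+$ & $\ell_1$ weight of entry $e$\\
$m_v=b_v+1/n$, \ $m_e=\min\{m_i,m_j\}$ & scales of a vertex $v$ and an entry $e=(i,j)$\\
$a_v=b_v-2\eta m_v$ & load at which the penalty starts\\
\bottomrule
\end{tabular}
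\end{table}

Note that $0\le W_e\le\eta$, $m_v\ge1/n$ and $\sum_vm_v\le4$. For $X\ge0$ the regularizer is
\[
R(X)=\inner WX+\frac\eta2\|X\|_m^2,\qquad \|X\|_m^2=\sum_e\frac{X_e^2}{m_e}.
\]
This is the weighted elastic net of \cite{source}, with the quadratic term scaled to the masses.

\section{Penalty Method with Random Weights}

\subsection{Penalty Function}

We use an exterior quadratic penalty that starts slightly below each capacity. Define
\begin{equation}\label{eq:F}
F(X)=\inner CX+R(X)+\sum_{v\in V}\frac{\big((AX)_v-a_v\big)_+^2}{2\eta m_v},
\qquad
X(C,z)=\argmin_{X\ge0,\ \|X\|_1=s}F(X).
\end{equation}
The minimizer is unique because $F$ is strongly convex. For a family of dimension $d$, put
\[
K_0=\log(8n^2)+(d+1)\log\frac{17}\sigma,\qquad
K=2\mathrm e^5(T+K_0)=O\Big(\log n+d\log\frac{\log n}\eps\Big).
\]

\begin{theorem}\label{thm:main}
Fix a cost family of dimension $d$. With probability at least $1-1/n$ over $W$, the following statements hold for all $C,C'$ in the family and all $z,z'\in\Dc_\eps$.
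\begin{enumerate}
\item[(a)] $X(C,z)\in\Uc(z)$ and $\inner C{X(C,z)}\le\POT(C,z)+\eps$.
\item[(b)] Every $k\times l$ submatrix of $X(C,z)$ has at most $K(k+l)$ nonzero entries.
\item[(c)] The plans satisfy
\[
\|X(C,z)-X(C',z')\|_1\le\frac{1050\sqrt{K\log(36n)}}{\eps}\,\|z-z'\|_1+\frac{80K}\eps\,\|C-C'\|_\infty .
\]
\end{enumerate}
In particular, for any single cost matrix, the plans have $O(n\log n)$ nonzero entries and are $O(\eps^{-1}\log n)$-Lipschitz in $z$.
\end{theorem}

The proof occupies the rest of this section. For $\lambda\in\RR$, let $X^\lambda$ minimize $F(X)-\lambda\sum_eX_e$ over $X\ge0$. The optimality conditions for $X=X^\lambda$ are
\begin{equation}\label{eq:kkt}
u_v=\frac{\big((AX)_v-a_v\big)_+}{\eta m_v},\qquad
h_e=\lambda-C_e-W_e-u_i-u_j,\qquad
X_e=\frac{m_e}\eta\,(h_e)_+ .
\end{equation}
The first two equations define the \emph{prices} $u$ and the \emph{scores} $h$.

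\begin{lemma}\label{lem:feas}
If $0\le\lambda\le2$, then $0\le u_v\le2$ for all $v$, and $AX^\lambda\le b$. If $z\in\Dc_\eps$, then $X(C,z)=X^\lambda$ for some $\lambda\in[0,1+2\eta]$, and Theorem~\ref{thm:main}(a) holds for every draw of $W$.
\end{lemma}

\begin{proof}
If $(AX^\lambda)_v>0$, some edge at $v$ has positive score, so $u_v<\lambda\le2$. Otherwise $u_v=(-a_v)_+/(\eta m_v)\le2$. In both cases $(AX^\lambda)_v\le a_v+\eta m_vu_v\le b_v$.

Now let $X=X(C,z)$. If $s=0$, take $\lambda=0$. Otherwise let $\lambda$ be a multiplier of the mass constraint. Then $X=X^\lambda$, and $\lambda>0$ because $X\ne0$. Summing over rows gives $\sum_ia_i\ge\|r\|_1-4\eta\ge s$. Hence some row $i$ has $(AX)_i\le a_i$, and likewise some column $j$ has $(AX)_j\le a_j$. For $e=(i,j)$ we get $u_i=u_j=0$ and $X_e\le m_e$. Therefore $h_e\le\eta$ and $\lambda\le1+2\eta$. In particular, $X$ is feasible.

Finally, let $X^*$ be optimal for POT. Since $X_e^*\le m_e$, we have $R(X^*)\le3\eta/2$. Since $(AX^*)_v-a_v\le2\eta m_v$, the penalty of $X^*$ is at most $2\eta\sum_vm_v\le8\eta$. Thus
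\[
\inner CX\le F(X)\le F(X^*)\le\POT(C,z)+10\eta. \qedhere
\]
\end{proof}

\subsection{Uniform Sparsity}

An exponential variable that exceeds a threshold has a fixed chance of exceeding it by a fixed margin. This memoryless property is also the basis of the exponential shifts of Miller, Peng and Xu \cite{mpx}. Here it shows that a constant fraction of the nonzero entries are large, and the capacities limit the number of large entries. The argument is uniform because the scores inside a set of vertices depend on only $d+1$ numbers per vertex.

\begin{lemma}\label{lem:sparse}
With probability at least $1-1/n$, the following holds for all $C$ in the family, all $b$, all $\lambda\in[0,2]$ and all $S\subseteq V$. At most $K|S|$ edges with both ends in $S$ have score $h_e\ge-2\sigma$ at $X^\lambda$.
\end{lemma}

\begin{proof}
With probability at least $1-n^2\mathrm e^{-T}\ge1-1/(2n)$, all $\xi_e\le T$. On this event, the scores at $X^\lambda$ have the form
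\begin{equation}\label{eq:score}
h_e(x,y)=y_i+y_j-\gamma_{ij}(x_i,x_j)-\eta+\sigma\xi_e,
\end{equation}
where $y_v=\lambda/2-u_v\in[-2,2]$ by Lemma~\ref{lem:feas}.

We study \eqref{eq:score} without conditioning on that event. Fix $S$, and fix $(x_v,y_v)_{v\in S}$ with all coordinates in $(\sigma/4)\mathbb Z$. For each edge inside $S$, let $I_e$ and $J_e$ be the indicators of $h_e(x,y)\ge-3\sigma$ and $h_e(x,y)\ge2\sigma$. The pairs $(I_e,J_e)$ are independent, and $\Pr(J_e=1\mid I_e=1)\ge\mathrm e^{-5}$. With $\beta=\mathrm e^{-5}/2$,
\[
\EE\exp(\beta I_e-J_e)\le\Pr(I_e=0)+\Pr(I_e=1)\,\mathrm e^{\beta}\big(1-\mathrm e^{-5}(1-\mathrm e^{-1})\big)\le1 .
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:IJ}
\beta\sum_eI_e\le\sum_eJ_e+K_0|S|
\end{equation}
fails with probability at most $\exp(-K_0|S|)$. There are at most $(2n)^k(17/\sigma)^{(d+1)k}$ choices of a set of size $k$ and a grid point. So \eqref{eq:IJ} holds for all choices, except with probability $\sum_{k\ge1}(4n)^{-k}\le1/(2n)$.

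Assume that both events hold, and take any $C,b,\lambda,S$. Round the corresponding $(x,y)$ toward zero to the grid. Each score changes by at most $\sigma$. Hence every edge counted in the lemma has $I_e=1$. Also, every edge with $J_e=1$ has true score at least $\sigma$, so that $X^\lambda_e\ge m_e/T$. Charge such an edge to an endpoint $v$ with $m_v=m_e$. Since $(AX^\lambda)_v\le m_v$, each vertex is charged at most $T$ times. Thus $\sum_eJ_e\le T|S|$, and \eqref{eq:IJ} gives $\sum_eI_e\le K|S|$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:sparse}. Theorem~\ref{thm:main}(b) follows at once. Applying the lemma to $S=\{v:\omega_v>t\}$ and integrating over $t>0$ gives the form that we need next:
\begin{equation}\label{eq:layer}
\sum_{(i,j)\in\supp X^\lambda}\min\{\omega_i,\omega_j\}\le K\sum_{v}\omega_v\qquad\text{for all }\omega\in\RR_+^V .
\end{equation}

\subsection{Stability of the Penalized Solution}

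Fix $C$. Let $X=X^\lambda$ be computed with marginals $b$, and let $X'=X^{\lambda'}$ be computed with marginals $b'$, where $0\le\lambda'\le\lambda\le2$. Primes mark all quantities of the second problem. Put
\[
\Delta=\|b-b'\|_1+\big|\|X\|_1-\|X'\|_1\big|,\quad
\mu=\lambda-\lambda',\quad w=u-u',\quad
f_e=\frac{m_e}\eta\big((h_e)_+-(h'_e)_+\big).
\]
Since $h_e-h_e'=\mu-w_i-w_j$, we can write
\begin{equation}\label{eq:flow}
f_e=g_e\,(\mu-w_i-w_j),\qquad 0\le g_e\le m_e/\eta,
\end{equation}
with $g_e=0$ outside $\supp X\cup\supp X'$.

The first lemma shows that the loads are Lipschitz with an absolute constant. It is an instance of the classical link between order preservation and $\ell_1$ contraction \cite{crandall}.

\begin{lemma}\label{lem:compare}
We have $\|X-X'-f\|_1\le\Delta$ and
\[
\|AX-AX'\|_1\le15\Delta,\qquad \|Af\|_1\le17\Delta,\qquad \sum_vm_v|w_v|\le\frac{14\Delta}\eta .
\]
Moreover, if $b=b'$, then $u\ge u'$.
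\end{lemma}

\begin{proof}
Write $\Delta_b=\|b-b'\|_1$. By \eqref{eq:kkt}, $X_e-X'_e-f_e=(m_e/m'_e-1)X'_e$. The ratio $m_e/m_e'$ lies between $m_i/m_i'$ and $m_j/m_j'$. Hence
\begin{equation}\label{eq:rho}
\|X-X'-f\|_1\le\sum_v\frac{|m_v-m'_v|}{m'_v}(AX')_v\le\Delta_b .
\end{equation}

Let $\nu_v=(a_v-(AX)_v)_+$, so that $(AX)_v=a_v+\eta m_vu_v-\nu_v$ and $u_v\nu_v=0$. Define
\[
\kappa_v=\eta m_vw_v-(\nu_v-\nu_v').
\]
If $w_v>0$, then $\nu_v=0$ and $\kappa_v\ge\eta m_vw_v$. If $w_v<0$, then $\nu'_v=0$ and $\kappa_v\le\eta m_vw_v$. Also,
\[
(AX-AX')_v-\kappa_v=(1-2\eta+\eta u'_v)(b_v-b'_v).
\]
Using $0\le u'_v\le2$ and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:kappa}
\|AX-AX'-\kappa\|_1\le\Delta_b,\qquad\|Af-\kappa\|_1\le3\Delta_b .
\end{equation}

Let $I$ be the set of rows with $\kappa_i<0$, and let $J$ be the set of columns with $w_j>\mu$. Rows in $I$ have $w_i\le0$, and the other rows have $w_i\ge0$. By \eqref{eq:flow}, $f\ge0$ on $I\times J^c$ and $f\le0$ on $I^c\times J$. Therefore
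\[
\sum_{i\in I}(Af)_i-\sum_{j\in J}(Af)_j\ge0 .
\]
Since $\mu\ge0$, we have $\kappa_j>0$ on $J$. Now \eqref{eq:kappa} gives $\sum_{i\in I}|\kappa_i|\le3\Delta_b$. The same argument applies with rows and columns exchanged, so
\[
\sum_v(-\kappa_v)_+\le6\Delta_b .
\]
If $b=b'$, this gives $\kappa\ge0$ and hence $w\ge0$. In general, the first bound in \eqref{eq:kappa} gives $\sum_v\kappa_v\le2\Delta$, so $\|\kappa\|_1\le14\Delta$. The three estimates follow from \eqref{eq:kappa} and $\eta m_v|w_v|\le|\kappa_v|$.
\end{proof}

By \eqref{eq:flow}, $f$ is an electrical flow, and Lemma~\ref{lem:compare} bounds its sources. It remains to bound its total length. We test the flow against the logarithm of its potential, a device that goes back to Moser \cite{moser}; see \cite{schild} for related bounds on electrical flows. This test controls the edges across which the potential changes quickly. Sparsity controls the others.

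\begin{lemma}\label{lem:length}
We have $\|X-X'\|_1\le105\,\eta^{-1}\sqrt{K\log(36n)}\;\Delta$.
\end{lemma}

\begin{proof}
If $\Delta=0$, both plans solve the same problem \eqref{eq:F}, so assume $\Delta>0$. Set $\phi_i=\mu-w_i$ on rows and $\phi_j=w_j$ on columns. Then $f_e=g_e(\phi_i-\phi_j)$. Define
\[
\psi(t)=\min\{|t|,|t-\mu|\}+\Delta/\eta,\qquad \psi_v=\psi(\phi_v)\le|w_v|+\Delta/\eta .
\]
Lemma~\ref{lem:compare} gives $\sum_vm_v\psi_v\le18\Delta/\eta$. In particular, $\psi_v\le M:=18n\Delta/\eta$ for all $v$.

Fix $\theta\in(0,1]$. Call an edge \emph{flat} if $|\phi_i-\phi_j|<\theta\min\{\psi_i,\psi_j\}$, and \emph{steep} otherwise. On a flat edge,
\[
|f_e|\le\frac\theta\eta\,m_e\min\{\psi_i,\psi_j\}\le\frac\theta\eta\min\{m_i\psi_i,\,m_j\psi_j\}.
\]
Applying \eqref{eq:layer} to the supports of $X$ and $X'$ gives
\begin{equation}\label{eq:flat}
\sum_{e\text{ flat}}|f_e|\le\frac{36K\theta\Delta}{\eta^2}.
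\end{equation}

Let $H$ be a primitive of the function that equals $1/\psi$ where $\psi\le2M$ and vanishes elsewhere. It is nondecreasing, and its total increase is at most $4\log(2M\eta/\Delta)=4\log(36n)$. Choose the additive constant so that $|H|\le2\log(36n)$. Then
\begin{align*}
\sum_e|f_e|\,|H(\phi_i)-H(\phi_j)|
&=\sum_{\text{rows }i}(Af)_iH(\phi_i)-\sum_{\text{columns }j}(Af)_jH(\phi_j)\\
&\le34\Delta\log(36n).
\end{align*}
For a steep edge, let $v$ be the endpoint with the smaller $\psi_v$. The interval between $\phi_i$ and $\phi_j$ contains an interval of length $\theta\psi_v$ with endpoint $\phi_v$. On it $\psi\le2\psi_v\le2M$, since $\psi$ is $1$-Lipschitz. Hence $|H(\phi_i)-H(\phi_j)|\ge\theta/2$, and
\begin{equation}\label{eq:steep}
\sum_{e\text{ steep}}|f_e|\le\frac{68\Delta\log(36n)}\theta .
\end{equation}
Take $\theta=\eta\sqrt{\log(36n)/K}\le1$. Adding \eqref{eq:flat}, \eqref{eq:steep} and the bound $\|X-X'-f\|_1\le\Delta$ proves the lemma.
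\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (c) remains. For $C=C'$, it follows from Lemmas~\ref{lem:feas} and~\ref{lem:length}, after ordering the two instances by their multipliers.

For $z=z'$, put $Z=X(C,z)-X(C',z)$. Adding the two first-order optimality inequalities gives $\eta\|Z\|_m^2\le\inner{C'-C}Z$. By \eqref{eq:layer} with $\omega=m$, the sum of $m_e$ over $\supp Z$ is at most $8K$. The Cauchy--Schwarz inequality now yields
\[
\|Z\|_1^2\le8K\|Z\|_m^2\le\frac{8K}\eta\|C-C'\|_\infty\|Z\|_1 .
\]
The triangle inequality combines the two cases.
\end{proof}

\begin{remark}
The theorem also limits the influence of an outlier. Suppose that $z$ stays in $\Dc_\eps$ when $b_v$ is set to zero. The resulting plan avoids $v$, so it does not depend on $x_v$. Removing the mass, moving the point and restoring the mass shows that moving $x_v$ to any other position changes the plan by $O(b_v\,\eps^{-1}\sqrt{K\log n})$.
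\end{remark}

\section{Sparse Rounding}

Without slack, we transport mass $s-\eps$ by \eqref{eq:F} and then couple the unused masses. The cost of this second step is at most $\eps$, but the usual couplings are unsuitable. The product coupling used by ROUND-POT is dense, and the north-west corner rule has Lipschitz constant of order $n$.

\subsection{A Sparse Lipschitz Coupling}

\begin{lemma}\label{lem:couple}
There is a map $(p,q)\mapsto Y(p,q)\in\RR_+^{n\times n}$, defined for $p,q\in\RR^n_+$ of equal mass, with the following properties. The matrix $Y(p,q)$ has marginals $p$ and $q$ and has $O(n\log^2n)$ nonzero entries. The map is $O(\log^2n)$-Lipschitz for $\|\cdot\|_1$.
\end{lemma}

We cut most of the mass into equal tokens and place them in slots, using the assignment function of Berger et al.\ \cite{berger}, restated in Appendix~\ref{app:berger}. A fixed sparse network on the slots makes the marginals exact. Averaging over one shared rounding threshold, as in the Lov\'asz extension \cite{lovasz}, makes the result continuous without filling in its support.

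\begin{proof}
It suffices to treat unit masses. The positively homogeneous extension of a $\Lambda$-Lipschitz coupling map is $(2\Lambda+1)$-Lipschitz, because
\begin{equation}\label{eq:normalize}
\big\|\,p/\|p\|_1-p'/\|p'\|_1\big\|_1\le2\|p-p'\|_1/\|p\|_1 .
\end{equation}
Let $k\ge1$ be the least integer such that $N=2^k$ satisfies $L:=\lfloor N/n\rfloor\ge32k$. Then $N=O(n\log n)$. The \emph{slots} are the residues modulo $N$. Fix disjoint sets $I_1,\dots,I_n$ of $L$ slots each, and let $\tau=1/(N+2n)$. Let $\Gamma=O(\log^2n)$ be the switching cost in Theorem~\ref{thm:berger} for $N$ workers and $n$ tasks. We write $\ve_i$ for the standard basis vectors.

\emph{Step 1: tokens.} Call $P\in\mathbb Z_+^n$ \emph{admissible} for $p$ if $p_i/\tau-2\le P_i\le p_i/\tau$ for all $i$. Then $N\le\|P\|_1\le N+2n$. List the indices in increasing order, repeating $i$ exactly $\lceil2nP_i/N\rceil\le P_i$ times. The list has at least $2n$ terms. For each of its first $\|P\|_1-N$ terms, subtract one from that coordinate of $P$. The result $\hat P\ge0$ has sum $N$.

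We have $P_i-\hat P_i\le1+2P_i/L$, and therefore $P_i\le2(\hat P_i+1)$. It follows that $p_i/\tau-\hat P_i\le4+4\hat P_i/L$, so
\[
\pi_i:=\frac{p_i-\tau\hat P_i}{L+\hat P_i}\in[0,4\tau/L].
\]
Theorem~\ref{thm:berger} assigns a row $\alpha(\ell)$ to each slot $\ell$, using row $i$ exactly $\hat P_i$ times. Define $p^\ell\in\RR_+^n$ by
\[
p_i^\ell=\pi_i\big(\mathbb I[\alpha(\ell)=i]+\mathbb I[\ell\in I_i]\big).
\]
Then $p=\sum_\ell(\tau\ve_{\alpha(\ell)}+p^\ell)$ and $\|p^\ell\|_1\le8\tau/L$. An admissible $Q$ for $q$ gives columns $\beta(\ell)$ and vectors $q^\ell$ in the same way.

\emph{Step 2: an exact coupling.} Put $x_\ell=\tau-\|q^\ell\|_1$ and $y_\ell=\tau-\|p^\ell\|_1$. The vectors $x$ and $y$ have equal sums and entries in $[\tau-8\tau/L,\tau]$. Let $B$ be the de Bruijn transition matrix, with $B_{\ell,2\ell}=B_{\ell,2\ell+1}=1/2$. It is doubly stochastic, and $B^k=\ones\ones^\top/N$. Set
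\[
\zeta=\frac\tau2\ones+\sum_{t=0}^{k-1}(B^\top)^t(x-y),\qquad
Z=\operatorname{diag}(x-\zeta)+\operatorname{diag}(\zeta)B .
\]
Since $\zeta-B^\top\zeta=x-y$, the marginals of $Z$ are $x$ and $y$. Since $8k\tau/L\le\tau/4$, we have $0\le\zeta_\ell\le3\tau/4\le x_\ell$, so $Z\ge0$. Consequently
\begin{equation}\label{eq:Y}
Y(p,q;P,Q)=\sum_\ell\Big(p^\ell\ve_{\beta(\ell)}^\top+\ve_{\alpha(\ell)}(q^\ell)^\top\Big)+\sum_{\ell,\ell'}Z_{\ell\ell'}\,\ve_{\alpha(\ell)}\ve_{\beta(\ell')}^\top
\end{equation}
is a coupling of $p$ and $q$. For fixed $\alpha,\beta$, it is an affine $O(k)$-Lipschitz function of the collection $(p^\ell,q^\ell)_\ell$. For fixed $P,Q$, it is therefore $O(k)$-Lipschitz in $(p,q)$.

\emph{Step 3: changing one token.} Keep $p,q$ fixed and increase one coordinate of $P$ by one, preserving admissibility. The list gains at most one term, and the number of subtractions grows by one. So all previous subtractions are still made, along with one more. Hence $\hat P$ is unchanged or moves one unit between two coordinates, and $\alpha$ changes in at most $\Gamma$ slots.

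At most two of the $\pi_i$ change, each by at most $2\tau/(L+\hat P_i)$. The total change of the vectors $p^\ell$ is thus at most $4\tau+8\Gamma\tau/L$. In addition, each changed value of $\alpha$ relocates mass $\tau$ in \eqref{eq:Y}. Since $L\ge k$, the matrix \eqref{eq:Y} changes by $O((k+\Gamma)\tau)$. The same holds for $Q$.

\emph{Step 4: averaging.} For $\theta\in[0,1]$, the vectors $P_i^\theta=\lfloor p_i/\tau-\theta\rfloor_+$ and $Q_j^\theta=\lfloor q_j/\tau-\theta\rfloor_+$ are admissible. Define
\[
Y(p,q)=\int_0^1Y(p,q;P^\theta,Q^\theta)\,d\theta .
\]
The support of \eqref{eq:Y} lies in a set of $O(N)$ positions determined by $(\alpha,\beta)$. Changing one value of $\alpha$ or $\beta$ adds $O(1)$ positions. As $\theta$ runs from $0$ to $1$, each of the $2n$ token counts drops by at most one. Hence $Y(p,q)$ has $O(N+n\Gamma)$ nonzero entries.

Finally, move $(p,q)$ along a segment of length $\delta$. For fixed $\theta$, each token count is monotone along the segment. At a jump, both its old and its new value are admissible. Admissibility is coordinatewise, so simultaneous jumps can be made one at a time. The number of jumps, averaged over $\theta$, is at most $\delta/\tau$, because $\int_0^1\lfloor t-\theta\rfloor\,d\theta=t-1$. Steps 2 and 3 bound the change of $Y$ by $O((k+\Gamma)\delta)$.
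\end{proof}

\subsection{Extension to Every Transported Mass}

\begin{algorithm}[H]
\caption{Sparse plan for arbitrary mass}\label{alg:round}
\textbf{Input:} cost $C$; data $z=(r,c,s)\in\Dc_0$ with $s>0$. (For $s=0$, return $0$.)
\begin{enumerate}
\item Set $t=\min\{s,\eps\}$. Let $X^\circ=X(C,(r,c,s-\eps))$ if $s\ge\eps$, and $X^\circ=0$ otherwise.
\item Set $(\bar p,\bar q)=b-AX^\circ$, $\ p=t\bar p/\|\bar p\|_1$ and $q=t\bar q/\|\bar q\|_1$.
\end{enumerate}
\textbf{Output:} $\bar X=X^\circ+Y(p,q)$.
\end{algorithm}

\begin{theorem}\label{thm:all}
On the event of Lemma~\ref{lem:sparse}, Algorithm~\ref{alg:round} is a $2\eps$-accurate rule for all costs in the family and all $z\in\Dc_0$. Its plans have $O(nK+n\log^2n)$ nonzero entries. Its Lipschitz constant in $z$ is $O(\eps^{-1}\sqrt{K\log n}+\log^2n)$.
\end{theorem}

\begin{proof}
The vectors $\bar p,\bar q$ are nonnegative and have mass at least $t$, so $\bar X\in\Uc(z)$. The optimal value is nondecreasing in $s$, and $Y(p,q)$ costs at most $t\le\eps$. This gives the accuracy. The support bound follows from Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:couple}.

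Consider two instances. If $s,s'\ge\eps$, Theorem~\ref{thm:main}(c) bounds the change of $X^\circ$, and Lemma~\ref{lem:compare} bounds the change of $AX^\circ$ by $15\|z-z'\|_1$. Otherwise one of the two matrices $X^\circ$ is zero and the other has mass at most $|s-s'|$. In both cases $(\bar p,\bar q)$ changes by $O(\|z-z'\|_1)$. By \eqref{eq:normalize}, so does $(p,q)$. Lemma~\ref{lem:couple} completes the proof.
\end{proof}

\section{Complexity Analysis of Computing the Plan}

The bound stated in \cite{source} for PNAG-POT is $O(n^{7/8}\eps^{-1}\log(n/\eps))$ iterations, with the Slater constant treated as fixed. Each iteration reads the whole cost matrix. Lemma~\ref{lem:sparse} also covers entries that are about to become positive, so we can raise $\lambda$ in steps of $\sigma$ and read the matrix once per step. Both minimizations below use Nesterov's accelerated projected gradient method \cite[Section 2.2]{nesterov} in the norm $\|\cdot\|_m$.

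\begin{algorithm}[H]
\caption{Accelerated gradient on sparse working sets}\label{alg:scan}
\textbf{Input:} $C$, $W$, data $z\in\Dc_\eps$ with $s>0$, tolerance $\delta\in(0,1)$. \textbf{Set} $\tilde X=0$.

\textbf{For} $k=0,\dots,\lceil3/(2\sigma)\rceil-1$:
\begin{enumerate}
\item Compute prices and scores $\tilde h$ from $\tilde X$ and $\lambda=k\sigma$, as in \eqref{eq:kkt}. In one scan, collect $E_k=\{e:\tilde h_e\ge-3\sigma/2\}$.
\item If $E_k\ne\emptyset$, minimize $F$ over nonnegative matrices of mass $s$ supported on $E_k$, to objective gap $\eta\delta^2/(4n)$. Keep the result if it is the best so far.
\item Minimize $F(X)-(k+1)\sigma\sum_eX_e$ over nonnegative matrices supported on $E_k$, to $\ell_1$ distance $\sigma\eta/(4n)$. Call the result $\tilde X$.
\end{enumerate}
\textbf{Output:} the best matrix found in step 2.
\end{algorithm}

\begin{theorem}\label{thm:alg}
On the event of Lemma~\ref{lem:sparse}, Algorithm~\ref{alg:scan} returns a matrix within $\ell_1$ distance $\delta$ of $X(C,z)$. It makes $O(\eps^{-1}\log n)$ scans of $C+W$, and every iterate has at most $2Kn$ nonzero entries. The number of arithmetic operations is
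\[
O\Big(\frac{n^2\log n}\eps+\frac{Kn^{3/2}\log^2n}{\eps^2}\log\frac n\delta\Big).
\]
\end{theorem}

\begin{proof}
We show by induction that round $k$ starts with $\|\tilde X-X^{k\sigma}\|_1\le\sigma\eta/(4n)$. This holds for $k=0$, since $X^0=0$. The hypothesis implies that each computed price has error at most $\sigma/4$. If $h$ denotes the scores at $X^{k\sigma}$, then
\[
\{e:h_e\ge-\sigma\}\subseteq E_k\subseteq\{e:h_e\ge-2\sigma\}.
\]
The second inclusion gives $|E_k|\le2Kn$. Prices are nondecreasing in $\lambda$ by Lemma~\ref{lem:compare}. So the first inclusion gives $\supp X^\lambda\subseteq E_k$ for $k\sigma\le\lambda\le(k+1)\sigma$, and step 3 preserves the hypothesis.

By Lemma~\ref{lem:feas}, some $E_k$ contains the support of $X(C,z)$. The output therefore has objective gap at most $\eta\delta^2/(4n)$ in \eqref{eq:F}. The distance bound follows, since $F$ is $\eta$-strongly convex for $\|\cdot\|_m$ and $\|Z\|_1^2\le2n\|Z\|_m^2$ for every matrix $Z$.

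By the Cauchy--Schwarz inequality, $\sum_v(AZ)_v^2/m_v\le2n\|Z\|_m^2$. Thus $F$ is $(\eta+2n/\eta)$-smooth for this norm. From any feasible starting point of mass at most one, the initial gap is polynomial in $n$. Each minimization therefore needs $O(\sqrt n\,\eps^{-1}\log(n/\delta))$ iterations. An iteration costs $O(Kn\log n)$, including the weighted simplex projection, which is done by sorting.
\end{proof}

For $d=0$ and $\eps\ge n^{-1/2}$, the total is $n^2/\eps$ up to logarithmic factors. This matches the first-order bounds of \cite{roundpot,assadi}, whose plans come with no stability guarantee. Almost-linear time flow algorithms \cite{chen} are asymptotically faster, and we claim no new running time for the linear program itself.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $1\le d\le n$ and $\eps\le1/4$. There are a cost family of dimension $d$ and data $z\in\Dc_\eps$ such that every continuous $\eps$-accurate rule on the family returns at least $nd/4$ nonzero entries for some cost.
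\item[(b)] Let $n^{-1/2}\le\eps\le1/2000$. There is a cost $C\in\{0,1\}^{n\times n}$ for which every $\eps$-accurate rule on $\Dc_\eps$ has Lipschitz constant $\Omega(\eps^{-1}\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:lower}. For (a), let $\gamma_{ij}(x,y)$ be the $j$th coordinate of $x$ for $j\le d$, and $1$ otherwise. The first $d$ columns of $C$ then range over $[0,1]^{n\times d}$. Let $r$ be the uniform distribution on the rows, let $c$ be uniform on these $d$ columns, and let $s=1/2$. Put $\tau=1/(2nd)$.

Let $X(C)$ be the rule. Replace each $C_e$ in the first $d$ columns by $C_e+X_e(C)-\tau$, clipped to $[0,1]$. By Brouwer's theorem, this map has a fixed point. There, $X_e>\tau$ implies $C_e=1$, and $X_e=0$ implies $C_e=0$. If $X$ has $M$ nonzero entries, it costs at least $1/2-M\tau$. The feasible plan with all $nd$ entries equal to $\tau$ costs at most $M\tau$. Hence $1/2-2M\tau\le\eps$, and $M\ge nd/4$.
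\end{proof}

In particular, taking $d=n$ shows that no continuous accurate rule is sparse for all costs at once. The restriction to a cost family in Theorem~\ref{thm:main} is therefore unavoidable.

\section{Conclusions}

We proved that transport plans can be accurate, exactly feasible, sparse and stable at the same time, for arbitrary bounded costs and for all marginals. In partial transport with slack, such a plan is the minimizer of one penalized elastic net problem. In the remaining cases, including balanced transport, a sparse rounding step completes it. The results are theoretical: we ran no experiments, and the constants are large and not optimized. It remains open to close the factor $\sqrt{\log n}$ between Theorems~\ref{thm:main} and~\ref{thm:lower}(b), to reduce the support to $O(n)$ at the same Lipschitz constant, and to construct the weights explicitly.

\appendix

\section{Guarantees for Worker--Task Assignment \cite{berger}}\label{app:berger}

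We restate the result used in Lemma~\ref{lem:couple}. There the workers are slots, and the tasks are rows or columns.

\begin{theorem}[Berger, Kuszmaul, Polak, Tidor and Wein]\label{thm:berger}
For all $N,n\ge2$, one can assign to every $P\in\mathbb Z_+^n$ with $\|P\|_1=N$ a map $\alpha_P:\{1,\dots,N\}\to\{1,\dots,n\}$ that takes each value $i$ exactly $P_i$ times, with the following property. If $\|P-P'\|_1=2$, then $\alpha_P$ and $\alpha_{P'}$ differ on $O(\log N\log(Nn))$ arguments. This bound is called the switching cost.
\end{theorem}

\section{Proof of Theorem~\ref{thm:lower}(b)}\label{app:lower}

We average the derivative of the rule over a family of marginals and estimate a trace. This way of linearizing a Lipschitz map follows the idea of Lindenstrauss \cite{lindenstrauss}.

\begin{proof}
Take positive integers $k,t,L$, to be chosen at the end, such that
\begin{equation}\label{eq:ktL}
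t=1\ \text{ or }\ L=1,\qquad\text{and}\qquad 1000\eps\le\frac{\sqrt{t/k}}L\le1 .
\end{equation}

\emph{The instance.} Divide each edge of the cube with corners $\{-1,1\}^k$ into $L$ equal links. There are $M=Lk2^{k-1}$ links. Give each vertex of this graph probability $\deg(x)/(2M)$. For $\theta\in[-1,1]^k$, perturb the measure by multiplying the mass of each corner $x$ by $1+\inner\theta x/(2k)$.

The perturbation can be realized by moving mass $|\theta_i|/(4M)$ across every link parallel to axis $i$, in the direction of $\operatorname{sign}\theta_i$. No vertex sends more than its mass. So the two measures have a coupling that moves points by at most $2/L$ in $\ell_1$. Both give the corners total mass $1/L$, and their means are $0$ and $\theta/(2kL)$.

Take the product of $t$ copies with separate parameters, and put $D=kt$ and $\tau=2t/L$. This gives a set $\Omega\subset[-1,1]^D$ and positive probability vectors $\nu_\theta$ on it, for $\theta\in[-1,1]^D$. The derivative $\partial_i\log\nu_\theta(x)$ is at most $1/k$ in absolute value. It vanishes unless the block of $x$ containing coordinate $i$ is a corner. Since $t=1$ or $L=1$,
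\begin{equation}\label{eq:J}
\sum_{x\in\Omega}\max_i|\partial_i\nu_\theta(x)|\le\frac1{kL}.
\end{equation}

The rows and the columns are indexed by $\Omega$ and one extra point, and any further indices have mass zero. The cost is $0$ on pairs $x,y\in\Omega$ with $\|x-y\|_1\le\tau$, and $1$ elsewhere. For $\rho\in\RR_+^\Omega$ near the compact set $\{\nu_\theta\}$, use the data
\[
r=(\rho,1)/3,\qquad c=(\nu_0,1)/3,\qquad s=1/3 .
\]
They lie in $\Dc_\eps$, and their optimal value is zero when $\rho=\nu_\theta$.

Given a $\Lambda$-Lipschitz $\eps$-accurate rule, let $Z(\rho)$ be three times its plan, restricted to the pairs of cost zero. Define
\[
G(\rho)=\sum_{x,y}Z_{xy}(\rho)\,(x-y)\in\RR^D .
\]
This map is $\tau\Lambda$-Lipschitz from $\ell_1$ to $\ell_1$. We estimate $\EE\inner\theta{G(\nu_\theta)}$ for $\theta$ uniform on $[-1,1]^D$.

\emph{Upper estimate.} Suppose first that $G$ is smooth. Then $\sum_i|\partial G_i/\partial\rho_x|\le\tau\Lambda$ for every $x$. Integration by parts and \eqref{eq:J} give
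\begin{equation}\label{eq:upper}
\EE\inner\theta{G(\nu_\theta)}
=\EE\sum_i\frac{1-\theta_i^2}2\sum_x\partial_i\nu_\theta(x)\,\frac{\partial G_i}{\partial\rho_x}(\nu_\theta)
\le\frac{\tau\Lambda}{2kL}.
\end{equation}
The resulting inequality holds for Lipschitz $G$ by mollification.

\emph{Lower estimate.} Fix $\theta$, let $\varphi(x)=\inner\theta x$, and let $\bar\varphi$ be $\varphi$ clipped to $[-12\sqrt D,12\sqrt D]$. On pairs of cost zero, $|\varphi(x)-\varphi(y)|\le\tau\le2\sqrt D$ by \eqref{eq:ktL}. On such a pair, the increments of $\varphi$ and $\bar\varphi$ differ by at most $\tau$, and they agree unless $|\varphi(y)|>10\sqrt D$. The measure $\nu_0$ is invariant under sign changes of coordinates. By Chebyshev's inequality, it gives the latter event mass at most $1/100$.

The marginals of $Z(\nu_\theta)$ are dominated by $\nu_\theta$ and $\nu_0$, and each misses mass at most $3\eps$. Hence
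\[
\inner\theta{G(\nu_\theta)}\ge\inner{\bar\varphi}{\nu_\theta-\nu_0}-\frac\tau{100}-72\eps\sqrt D .
\]
The same comparison for an exact coupling of cost zero gives
\[
\inner{\bar\varphi}{\nu_\theta-\nu_0}\ge\frac{\|\theta\|_2^2}{2kL}-\frac\tau{100}.
\]
Now $\EE\|\theta\|_2^2/(2kL)=\tau/12$, and $\eps\sqrt D\le\tau/2000$ by \eqref{eq:ktL}. Thus $\EE\inner\theta{G(\nu_\theta)}\ge\tau/40$. Together with \eqref{eq:upper}, this gives $\Lambda\ge kL/20$.

\emph{Parameters.} Let $D_0=\lfloor\frac14\log_2n\rfloor$ and $\eps_0=1000\eps\le1/2$. If $\eps_0\sqrt{D_0}\le1$, take
\[
t=1,\qquad k=D_0,\qquad L=\big\lfloor1/(\eps_0\sqrt{D_0})\big\rfloor .
\]
Then $|\Omega|\le Lk2^k<n$. Otherwise take
\[
L=1,\qquad t=\big\lceil\eps_0\sqrt{D_0}\big\rceil,\qquad k=\lfloor D_0/t\rfloor .
\]
Then $t\le2\eps_0\sqrt{D_0}\le\sqrt{D_0}$, so $t\le k$, and $|\Omega|\le2^{D_0}<n$. In both cases \eqref{eq:ktL} holds and $kL\ge\sqrt{D_0}/(4\eps_0)$, which proves the claim.
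\end{proof}

\end{document}
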